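\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{Feedback Integrators: Order-Optimal Gain Sequences\\ under Euler Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback integrator keeps a numerical trajectory near the set where the constraints and first integrals have their prescribed values, by subtracting a multiple of the gradient of a Lyapunov function $V$ from the vector field. Under Euler discretization, existing rules keep the scaled gain below the stability limit of gradient descent. We ask how small the largest value of $V$ along the whole trajectory can be made if the gain may change freely from step to step. We assume that $V$ vanishes nondegenerately on a compact manifold of codimension $r$, with normal Hessians of condition number at most $\kappa$. We work in exact arithmetic and in the limit of small step size, and we measure $\sup_k\sqrt{V(x_k)}$ in units of the largest error of a single Euler step, assumed to be of exact order two. The existing rules can lose a factor of order $\kappa$, already for $r=2$. We prove that the best worst-case factor, over all gain rules for which the increments of the state tend to zero with the step size, is $\min\{r,\sqrt\kappa\}$ up to absolute constants. In particular, in fixed codimension a scalar gain can make the factor bounded independently of the conditioning. The upper bounds use cycles of nonnegative gains computed from the Hessian eigenvalues of $V$, while the lower bound also covers rules that know the entire system. In codimension two, an explicit cycle of three gains achieves the factor $2$, which is the best constant valid for all $\kappa$.
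\end{abstract}

\section{Introduction}\label{sec:intro}
Let
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x(0)=x_I,
\end{equation}
be a smooth dynamical system on an open set $U\subset\R^n$. Let $\Lambda\ni x_I$ be the set on which given manifold constraints hold and given first integrals keep their initial values. The feedback integrator of Chang, Jim\'enez and Perlmutter~\cite{CJP} starts from an analytic function $V:U\to\R_{\ge0}$ with $V^{-1}(0)=\Lambda$ and the following properties.

\begin{assumption}[Feedback Lyapunov function]\label{ass:V}
\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\langle\nabla V,f\rangle=0$ on $U$.
\item For some $\nu>0$, the set $V^{-1}([0,\nu])$ is compact.
\item $V$ has no critical point in $V^{-1}((0,\nu])$.
\end{enumerate}
\end{assumption}

One then discretizes $\dot x=f(x)-\alpha\nabla V(x)$, which agrees with~\eqref{eq:ode} on $\Lambda$ and has $\Lambda$ as an attractor. Euler's method with step size $h$ and scaled gains $\beta_k=h\alpha_k$ gives
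\begin{equation}\label{eq:scheme}
x_{k+1}=x_k+hf(x_k)-\beta_k\nabla V(x_k),\qquad x_0=x_I\in\Lambda .
\end{equation}
Bae and Chang~\cite{BC} argued that a gain should be judged by the values of $V$ at all steps, including the first ones, and proved the following result.

\begin{theorem}[Theorem 3,~\cite{BC}]\label{thm:BC}
Let Assumption~\ref{ass:V} hold, let $\varepsilon\in(0,\nu)$, and let $L$ be the maximum of $\|\nabla^2V\|$ on $V^{-1}([0,\varepsilon])$. If $\beta_k\equiv\beta\in(0,2/L)$ and $h$ is small enough, then $V^{-1}([0,\varepsilon])$ is positively invariant under~\eqref{eq:scheme}. The second-order Taylor bound on $V(x_{k+1})$ is smallest for $\beta=1/L$.
\end{theorem}

They also gave adaptive rules, in which $L$ is replaced by a multiple of the current Hessian norm. All of these rules optimize a bound for one step. Their gain is set by the stiffest direction normal to $\Lambda$, so truncation errors can accumulate for many steps in the softest direction. This raises a question that a one-step analysis cannot answer: \emph{how small can $\sup_kV(x_k)$ be made by an arbitrary sequence of gains?}

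Gains above $2/L$ are the only way to correct a soft direction quickly, but two features of~\eqref{eq:scheme} work against them. First, every step adds a new truncation error in the stiff directions, and the next large gain multiplies it. Second, every iterate counts, so a temporary excursion cannot be repaired later.

We study the question under the following condition. By~\cite[Proposition 6]{BC}, it holds for the usual choice $V=\frac12|g|^2$ when $Dg$ has constant rank near $\Lambda$.

\begin{assumption}[Nondegeneracy]\label{ass:MB}
$\Lambda$ is a submanifold of codimension $r\ge1$, and $H(p)\coloneqq\nabla^2V(p)$ has kernel $T_p\Lambda$ for every $p\in\Lambda$.
\end{assumption}

For $p\in\Lambda$, let $\Pi^\perp_p$ be the orthogonal projection onto the normal space at $p$, and put
\[
d(p)\coloneqq-\tfrac12\Pi_p^\perp Df(p)f(p),\qquad
|y|_p\coloneqq\sqrt{\tfrac12\langle H(p)y,y\rangle},\qquad
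E\coloneqq\max_{p\in\Lambda}|d(p)|_p .
\]
A single Euler step from $\Lambda$ satisfies $\max_{p\in\Lambda}\sqrt{V(p+hf(p))}=Eh^2+O(h^3)$; see~\eqref{eq:onestep} below. No gain affects the first step, so $Eh^2$ is the natural unit of error. For $\kappa\ge1$, let $\mathcal S(r,\kappa)$ be the class of pairs $(f,V)$, in any dimension, that satisfy Assumptions~\ref{ass:V} and~\ref{ass:MB}, have $E>0$, and for which the ratio of any two positive eigenvalues of $H(p)$ is at most $\kappa$ at each $p\in\Lambda$.

\begin{definition}\label{def:factor}
A \emph{gain rule} for $(f,V)$ assigns a real sequence $(\beta_k)_{k\ge0}$ to each $x_I\in\Lambda$ and each small $h>0$. It is \emph{admissible} if, for each $x_I$, the iterates~\eqref{eq:scheme} stay in $U$ and $\sup_k|x_{k+1}-x_k|\to0$ as $h\to0$. Its \emph{error factor} is
\[
\Gamma\coloneqq\sup_{x_I\in\Lambda}\ \limsup_{h\to0}\ \sup_{k\ge0}\frac{\sqrt{V(x_k)}}{Eh^2}.
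\]
The optimal worst-case factor is
$\Gamma^*(r,\kappa)\coloneqq\sup_{(f,V)\in\mathcal S(r,\kappa)}\ \inf_{\text{admissible rules}}\Gamma$.
\end{definition}

The definition allows state-dependent gains, negative gains, gains that are unbounded as $h\to0$, and gains computed with full knowledge of the future. In this paper we prove that
\[
\Gamma^*(r,\kappa)\asymp\min\{r,\sqrt\kappa\}
\]
with absolute constants, whereas the rules of~\cite{BC} can have $\Gamma\ge\kappa/3$ when $r=2$. The main step is the bound $\Gamma\le Cr$. For any $r$ positive eigenvalues, however clustered or separated, we construct a cycle of $O(r)$ gains that cancels the leading truncation error in all $r$ normal directions at once, while the error at every intermediate step stays within $O(r)$ units.

The closest earlier work concerns iterative methods. Long steps placed at the reciprocals of Chebyshev nodes go back to Young~\cite{Young}, and it is equally classical that a step equal to a reciprocal eigenvalue removes the corresponding mode. See~\cite{Oymak} for cycles adapted to bimodal spectra and~\cite{AP} for a recent survey. Lebedev and Finogenov~\cite{LF} found orderings of the Chebyshev steps that are stable under perturbations. For such an ordering on a quadratic function, Agarwal, Goel and Zhang~\cite{AGZ} bounded the amplification of perturbations at all iterates by $O(\kappa^{1+1/\ln4}\log\kappa)$, which exceeds the factor $\kappa$ of a constant step.

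For tracking a moving minimizer, Madden, Becker and Dall'Anese~\cite{MBD} showed that gradient descent with a constant step loses a factor of order $\kappa$. They obtained the order $\sqrt\kappa$ with a momentum method that carries auxiliary vectors, and proved a matching lower bound in infinite dimension. Conditioning can also be removed by matrix gains or projections, at the price of linear solves~\cite{ACR}. Here the update~\eqref{eq:scheme} is left unchanged and only its scalar gain is chosen. What makes this enough is that consecutive truncation errors are nearly equal, so they can be made to cancel.

\begin{remark}\label{rem:scope}
As in Theorem~\ref{thm:BC}, our results concern exact arithmetic and sufficiently small $h$. They are uniform in time. The threshold on $h$ and the higher-order remainders depend on $(f,V)$, and in particular on $\kappa$. Perturbations are discussed in Remark~\ref{rem:roundoff}.
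\end{remark}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $r\ge1$ and $\kappa\ge1$,
\[
\tfrac18\min\{r,\sqrt\kappa\}\ \le\ \Gamma^*(r,\kappa)\ \le\ \min\bigl\{Cr,\ 7\lceil\sqrt\kappa\,\rceil\bigr\}.
\]
\end{theorem}

This is the combination of Theorems~\ref{thm:cheb},~\ref{thm:codim} and~\ref{thm:lower} below. We first reduce the two upper bounds to statements about polynomials.

\subsection{Preservation of First Integrals under Cyclic Gains}\label{subsec:reduction}
A \emph{word} is a finite sequence $w=(b_0,\dots,b_{N-1})$ of nonnegative gains, with $N\ge1$. Its polynomials are defined by $P_0=1$, $Q_0=0$ and
\begin{equation}\label{eq:PQ}
P_{k+1}(\lambda)=(1-b_k\lambda)P_k(\lambda),\qquad
Q_{k+1}(\lambda)=(1-b_k\lambda)Q_k(\lambda)+1 .
\end{equation}
Thus the first $k$ steps of the recursion $u\mapsto(1-b\lambda)u+1$ send $u$ to $P_k(\lambda)u+Q_k(\lambda)$. We call $P_N$ and $Q_N$ the \emph{final polynomials} of $w$.

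\begin{definition}
A word has \emph{type $(A,B,D)$} on a set $\Sigma\subset(0,\infty)$ if, on $\Sigma$,
\[
|P_k|\le A,\quad |Q_k|\le B\quad(0\le k\le N),\qquad |P_N|\le\tfrac12,\qquad |Q_N|\le D .
\]
\end{definition}

Suppose a word $w(x)$ is given for every $x$ near $\Lambda$. The associated \emph{cyclic rule} applies the gains of $w(x_0)$ in order, then those of $w(x_N)$, where $x_N$ is the point reached, and so on. No continuity of $x\mapsto w(x)$ is required. We write $\Pi$ for the nearest-point projection onto $\Lambda$, which is smooth near $\Lambda$.

\begin{proposition}\label{prop:reduction}
Let Assumptions~\ref{ass:V} and~\ref{ass:MB} hold. Suppose there are constants $A,B,D,K$ such that, for all $x$ near $\Lambda$:
\begin{enumerate}[label=(\alph*)]
\item the length and the entries of $w(x)$ are at most $K$;
\item $w(x)$ has type $(A,B,D)$ on a set $\Sigma(x)$, and every positive eigenvalue of $H(\Pi(x))$ is within $K\dist(x,\Lambda)$ of $\Sigma(x)$.
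\end{enumerate}
Then the cyclic rule is admissible. For small $h$, uniformly in $x_I\in\Lambda$ and $k\ge0$,
\begin{equation}\label{eq:allsteps}
\sqrt{V(x_k)}\le(B+2AD)Eh^2+O(h^3),
\end{equation}
and $\sqrt{V(x_k)}\le2DEh^2+O(h^3)$ at the end of every cycle. Moreover, $|x_k-x(kh)|=O(h)$ on bounded time intervals, where $x(\cdot)$ solves~\eqref{eq:ode}.
\end{proposition}

\begin{proof}
Consider one step $x\mapsto x'$ with gain $\beta\in[0,K]$. Write $x=p+y$ with $p=\Pi(x)$, and suppose that $y=O(h^2)$. By (A1), the flow $\varphi_h$ of $f$ preserves $\Lambda$. Since $\nabla V(x)=H(p)y+O(h^4)$, Taylor expansion gives
\[
x'=\varphi_h(p)+(I-\beta H(p))y-\tfrac{h^2}{2}Df(p)f(p)+O(h^3).
\]
The map $z\mapsto z-\Pi(z)$ vanishes at $\varphi_h(p)$, and its derivative there is $\Pi^\perp_{\varphi_h(p)}=\Pi_p^\perp+O(h)$. Hence $p'=\Pi(x')$ and $y'=x'-p'$ satisfy
\begin{equation}\label{eq:onestep}
p'=p+O(h),\qquad y'=(I-\beta H(p))y+h^2d(p)+O(h^3).
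\end{equation}

On normal vectors, $|\cdot|_p$ is equivalent to the Euclidean norm, uniformly on the compact set $\Lambda$, and $V(p+y)=|y|_p^2(1+O(|y|))$. Let a cycle start at $p+y$ with $|y|_p\le(2DE+1)h^2$, and decompose its $j$th iterate as $p_j+y_j$. Applying~\eqref{eq:onestep} at most $K$ times, we obtain
\[
p_j=p+O(h),\qquad y_j=P_j(H(p))y+h^2Q_j(H(p))d(p)+O(h^3).
\]
By (a), the polynomials $P_j,Q_j$ are uniformly Lipschitz on bounded intervals. By (b), the bounds that define the type therefore hold at the positive eigenvalues of $H(p)$ up to $O(h^2)$. The vectors $y$ and $d(p)$ are normal at $p$, and polynomials in $H(p)$ commute with $H(p)^{1/2}$. The latter matrix is smooth in $p$ because $H$ has constant rank on $\Lambda$. It follows that
\[
|y_j|_{p_j}\le A|y|_p+BEh^2+C_1h^3,\qquad
|y_N|_{p_N}\le\tfrac12|y|_p+DEh^2+C_1h^3,
\]
where $C_1$ depends neither on $h$ nor on the starting point of the cycle.

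If $2C_1h\le1$, the second inequality shows that the bound $|y|_p\le2DEh^2+2C_1h^3$ passes from each cycle to the next. It holds initially because $y=0$. The first inequality then gives~\eqref{eq:allsteps}. Finally, $x_{k+1}=x_k+hf(x_k)+O(h^2)$ uniformly in $k$. This gives admissibility and, by the discrete Gronwall inequality, first-order convergence.
\end{proof}

\subsection{Gain Selection from the Hessian Norm}\label{subsec:cheb}
Our first rule needs only $\|\nabla^2V\|$ and the bound $\kappa$. It applies Chebyshev gains in increasing order. This order is a poor choice against general perturbations, but its response to a constant perturbation is small because of an exact cancellation.

\begin{lemma}\label{lem:cheb}
Let $N\ge1$, $\theta=\pi/(2N)$ and $\rho_j=\sin^2j\theta$. The word $(1/\rho_N,\dots,1/\rho_1)$ has type $(1,3N,2N)$ on $[N^{-2},1]$.
\end{lemma}

\begin{proof}
We have $P_N(\sin^2\phi)=\sin(2N\phi)/(2N\tan\phi)$, since both sides are polynomials of degree $N$ in $\sin^2\phi$ with the same zeros and the same value at $0$. Hence
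\begin{equation}\label{eq:PN}
|P_N(\lambda)|\le\min\Bigl\{1,\frac1{2N\sqrt\lambda}\Bigr\},\qquad 0<\lambda\le1 .
\end{equation}

Next, $Q_N=\sum_{j=0}^{N-1}t_j$ with $t_j=\prod_{l=1}^j(1-\lambda/\rho_l)$. Take $\lambda=\rho_m$ with $1\le m\le N$, so that $t_j=0$ for $j\ge m$, and put $q=e^{2\ii\theta}$. Summing the identity $\lambda t_{j-1}=\rho_j(t_{j-1}-t_j)$ over $j=1,\dots,m$ and using $\rho_{j+1}-\rho_j=\sin\theta\,\sin(2j+1)\theta$, we get
\begin{equation}\label{eq:abel}
\rho_mQ_N(\rho_m)=\sum_{j=0}^{m-1}(\rho_{j+1}-\rho_j)t_j
=\sin\theta\ \operatorname{Im}\Bigl(e^{\ii\theta}\sum_{j=0}^{m-1}q^jt_j\Bigr).
\end{equation}
Write $(a;q)_j=\prod_{l=0}^{j-1}(1-aq^l)$. Since
\[
1-\frac{\rho_m}{\rho_l}=\frac{(1-q^{l-m})(1-q^{l+m})}{(1-q^l)^2},
\qquad\text{we have}\qquad
t_j=\frac{(q^{1-m};q)_j\,(q^{1+m};q)_j}{(q;q)_j^2}.
\]
The $q$-Chu--Vandermonde formula~\cite[(1.5.3)]{GR} is the identity of rational functions
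\[
\sum_{j=0}^{\ell}\frac{(q^{-\ell};q)_j(b;q)_j}{(q;q)_j(c;q)_j}\,q^j=\frac{(c/b;q)_\ell}{(c;q)_\ell}\,b^\ell .
\]
We apply it with $\ell=m-1$, $b=q^{m+1}$ and $c=q$, for which no denominator vanishes. Taking absolute values gives
\[
\Bigl|\sum_{j=0}^{m-1}q^jt_j\Bigr|=\frac{\prod_{l=2}^m|1-q^l|}{\prod_{l=1}^{m-1}|1-q^l|}=\frac{\sin m\theta}{\sin\theta}.
\]
By~\eqref{eq:abel}, $|Q_N(\rho_m)|\le1/\sin m\theta$. Also $Q_N(0)=N$.

The function $F(\psi)=Q_N(\sin^2(\psi/2))$ is a trigonometric polynomial of degree at most $N-1$. The Cauchy--Schwarz inequality for its coefficients and the discrete Parseval identity on $2N$ points yield
\[
\max|F|^2\le\sum_{m=0}^{2N-1}F(2m\theta)^2\le N^2+\sum_{m=1}^{2N-1}\frac1{\sin^2m\theta}=N^2+\frac{4N^2-1}3 .
\]
Thus $|Q_N|\le2N$ on $[0,1]$.

It remains to bound the intermediate polynomials. Fix $\lambda\in(0,1]$. The gains increase, so there is $k_0\in\{0,\dots,N\}$ with $|1-b_k\lambda|\le1$ for $k<k_0$ and $|1-b_k\lambda|>1$ for $k_0\le k<N$. For $k\le k_0$, \eqref{eq:PQ} gives $|P_k|\le1$ and $|Q_k|\le k$. For $k\ge k_0$, reading~\eqref{eq:PQ} backward gives $|P_k|\le|P_N|\le1$ and $|Q_k|\le|Q_N|+N-k\le3N$. Finally, \eqref{eq:PN} gives $|P_N|\le\frac12$ on $[N^{-2},1]$.
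\end{proof}

\begin{theorem}\label{thm:cheb}
Let $(f,V)\in\mathcal S(r,\kappa)$ and $N=\lceil\sqrt\kappa\,\rceil$. The cyclic rule whose word $w(x)$ has the entries
\[
b_k=\frac1{\|\nabla^2V(x)\|\cos^2\bigl(\frac{k\pi}{2N}\bigr)},\qquad k=0,\dots,N-1,
\]
is admissible, converges with order one, and has $\Gamma\le7N$.
\end{theorem}

\begin{proof}
Put $L_x=\|\nabla^2V(x)\|$. Near $\Lambda$, this function is Lipschitz and bounded away from zero. By Lemma~\ref{lem:cheb} and scaling, $w(x)$ has type $(1,3N,2N)$ on $\Sigma(x)=[L_x/\kappa,L_x]$. The positive eigenvalues of $H(\Pi(x))$ lie in $\Sigma(\Pi(x))$. Hence Proposition~\ref{prop:reduction} applies, with $B+2AD=7N$.
\end{proof}

\subsection{Gain Selection from the Hessian Spectrum}\label{subsec:codim}
We now remove the dependence on $\kappa$. In this subsection, $C$ denotes absolute constants whose value may change from line to line.

The word will consist of one block for each eigenvalue, starting with the largest. A block first erases the history of its own mode. It then leaves that mode at exactly the value that the remaining blocks will carry to zero. This target value is a rational function of the eigenvalue, and we control it in the Hardy space of a half-plane. After scaling, the eigenvalue being treated is a fixed number $\mu>1$. The block must not amplify the untreated modes, which lie in $[0,\mu]$, and its inverse must not amplify anything on the line $\operatorname{Re}\lambda=1$. These two sets meet at $\lambda=1$, so the multiplier of the block must have modulus exactly one there. The next lemma shows that this constraint still leaves enough freedom to reach every target.

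\begin{lemma}\label{lem:tails}
There exist $\mu\in(1,2)$ and a family $\mathcal T$ of words of bounded length, with entries in $\{0\}\cup[\frac32,3]$, that have the following properties. For $\tau\in\mathcal T$, let $R$ and $S$ be its final polynomials $P_N$ and $Q_N$, and let $P(\lambda)\coloneqq(1-\lambda/\mu)R(\lambda)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\tau\in\mathcal T$, we have $|P|\le1$ on $[0,\mu]$ and $|P(1)|=1$.
\item Every real number equals $mR(\mu)+S(\mu)$ for some $\tau\in\mathcal T$ and some integer $m\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be a large integer, $\sigma=2J$ and $\mu=1+1/\sigma$. For each $\ell\in\{J,J+1\}$, we look for $s\in(\frac12,2)^\ell$ with $s_1<s_2<s_3$ and
\begin{equation}\label{eq:s}
\sum_{i=1}^\ell(1+s_i)=\sigma,\qquad\prod_{i=1}^\ell s_i=\frac1{1+\sigma}.
\end{equation}
All conditions except the last define a convex set, on which the mean of the $s_i$ is $\bar s=1$ or $\bar s=(J-1)/(J+1)$. The closure of this set contains the point $(\bar s,\dots,\bar s)$, where the product tends to $1$ or $e^{-2}$ as $J\to\infty$. It also contains the nondecreasing vector with $\lfloor\ell/2\rfloor$ entries $\frac23\bar s$, as many entries $\frac43\bar s$, and one entry $\bar s$ if $\ell$ is odd. There the product is at most $(8/9)^{\lfloor\ell/2\rfloor}$. For large $J$, the number $1/(1+2J)$ lies strictly between these two products, so a solution exists by connectedness. Fix such a $J$.

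Write $\prod_{i\le3}(X+s_i)=X^3+e_1X^2+e_2X+e_3$. Its roots are simple. Varying $e_2$ in a short closed interval, with $e_1$, $e_3$ and $s_4,\dots,s_\ell$ fixed, therefore gives a compact arc of solutions of~\eqref{eq:s} in $(\frac12,2)^\ell$. To each point of the two arcs we associate the word $\tau=(1+1/s_1,\dots,1+1/s_\ell)$. Its entries lie in $[\frac32,3]$. With $\lambda=1-t$, the second equation in~\eqref{eq:s} gives
\begin{equation}\label{eq:RP}
R=(-1)^\ell(1+\sigma)\prod_{i=1}^\ell\bigl(1-(1+s_i)t\bigr),\qquad
P=(-1)^\ell(1+\sigma t)\prod_{i=1}^\ell\bigl(1-(1+s_i)t\bigr).
\end{equation}
If $\lambda\in[\frac23,\mu]$, then $t\in[-1/\sigma,\frac13]$. The $\ell+1$ factors of $(-1)^\ell P$ are then nonnegative, and their arithmetic mean is $1$ by~\eqref{eq:s}. Hence $|P|\le1$, with equality at $\lambda=1$. If $\lambda\in[0,\frac23]$, then $|1-b\lambda|\le1$ for all $b\in[0,3]$, so again $|P|\le1$. This proves (i).

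By~\eqref{eq:RP}, $R(\mu)=(-1)^\ell(1+\sigma)\sigma^{-\ell}\prod_i(\sigma+1+s_i)$. Thus $R(\mu)$ has sign $(-1)^\ell$, and its modulus increases strictly with $e_2$. On the arc with $\ell$ even, let $0<R_1<R_2$ be the values of $R(\mu)$ at the endpoints, and let $S_*=\max|S(\mu)|$. For fixed $m$, the continuous function $mR(\mu)+S(\mu)$ takes every value in $[mR_1+S_*,\,mR_2-S_*]$. Consecutive intervals overlap for large $m$, so they cover a half-line $[\eta_+,\infty)$. In the same way, the arc with $\ell$ odd covers a half-line $(-\infty,\eta_-]$.

Appending a zero to a word leaves $R$ unchanged and adds $1$ to $S$. Append a fixed number of zeros, at least $\eta_+-\eta_-$, to all words of the odd arc. The two half-lines then cover $\R$, which proves (ii).
\end{proof}

For $\tau\in\mathcal T$ and $m\ge1$, the \emph{block} $W(\tau,m)$ is the word consisting of the gain $1/\mu$, then $m-1$ zeros, then $\tau$. Its final polynomials are $P$ and $Q\coloneqq mR+S$.

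For $a>0$, let $\mathcal H_a$ be the space of real rational functions that vanish at infinity and have no pole in $\operatorname{Re}\lambda\ge a$, with the norm
\[
\|y\|_a^2\coloneqq\frac1{2\pi a}\int_\R|y(a+\ii t)|^2\,dt .
\]
Every $y\in\mathcal H_a$ is a Laplace transform $y(\lambda)=\int_0^\infty e^{-\lambda s}g(s)\,ds$, and Plancherel's theorem gives $a\|y\|_a^2=\int_0^\infty e^{-2as}g(s)^2\,ds$. This and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:hardy}
\|y\|_{a'}\le\|y\|_a\quad(a'\ge a),\qquad
|y(\lambda)|^2\le\frac{\|y\|_a^2}{2(\mu-1)}\quad(\lambda\ge\mu a).
\end{equation}

\begin{lemma}\label{lem:energy}
For every $y\in\mathcal H_1$ there is a block $W(\tau,m)$ such that $\tilde y\coloneqq(y-Q)/P$ belongs to $\mathcal H_1$ and
\[
\|\tilde y\|_1^2+m\le\|y\|_1^2+C .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tails}(ii), we can choose the block so that $Q(\mu)=y(\mu)$. Let $\ell=\deg R$. The zeros of $P$ are the simple zero $\mu$, which cancels in $\tilde y$, and $\ell$ zeros in $[\frac13,\frac23]$. Since $\deg Q\le\ell<\deg P$, we have $\tilde y\in\mathcal H_1$.

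Put $m_0=-S(1)/R(1)$ and $S_0=S+m_0R$. Since $|R(1)|=\mu/(\mu-1)$, both $m_0$ and the coefficients of $S_0$ are bounded uniformly on $\mathcal T$. Moreover, $S_0(1)=0$ and
\begin{equation}\label{eq:split}
\frac{y-S_0}{P}=\tilde y+\frac{\mu(m-m_0)}{\mu-\lambda}.
\end{equation}
On the line $\operatorname{Re}\lambda=1$, the conjugate of $1/(\mu-\lambda)$ is $1/(\lambda+\mu-2)$. Its product with $\tilde y$ is holomorphic in $\operatorname{Re}\lambda\ge1$ and is $O(|\lambda|^{-2})$. By Cauchy's theorem, the two terms on the right of~\eqref{eq:split} are therefore orthogonal on that line. The second has squared norm $(m-m_0)^2\mu^2/(2(\mu-1))\ge(m-m_0)^2$. Hence
\begin{equation}\label{eq:pyth}
\|\tilde y\|_1^2+(m-m_0)^2\le\frac1{2\pi}\int_\R\Bigl|\frac{y-S_0}{P}(1+\ii t)\Bigr|^2dt .
\end{equation}

All zeros of $P$ are real and within distance $1$ of the point $1$, and $|P(1)|=1$. At $\lambda=1+\ii t$ we thus have
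\[
|P|^2-1\ge(1+t^2)^{\ell+1}-1\ge t^2(1+t^2)^\ell,\qquad
|S_0|^2\le Ct^2(1+t^2)^{\ell-1}.
\]
For $t\ne0$, the Cauchy--Schwarz inequality now gives
\[
\frac{|y-S_0|^2}{|P|^2}\le|y|^2+\frac{|S_0|^2}{|P|^2-1}\le|y|^2+\frac C{1+t^2}.
\]
So the right-hand side of~\eqref{eq:pyth} is at most $\|y\|_1^2+C$. The claim follows because $m\le(m-m_0)^2+|m_0|+1$.
\end{proof}

The constant in Lemma~\ref{lem:energy} is additive, so the lemma can be iterated $r$ times at a cost linear in $r$.

\begin{proposition}\label{prop:word}
For any $0<\lambda_1<\dots<\lambda_r$ there is a word of length $N\le Cr$, with entries in $[0,6/\lambda_1]$, such that for all $i$ and all $0\le k\le N$,
\[
|P_k(\lambda_i)|\le C,\qquad|Q_k(\lambda_i)|\le Cr,\qquad P_N(\lambda_i)=Q_N(\lambda_i)=0 .
\]
\end{proposition}

\begin{proof}
Put $a_j=\lambda_j/\mu$ and $y_0=0$. For $j=1,\dots,r$ in turn, apply Lemma~\ref{lem:energy} to the function $\lambda\mapsto y_{j-1}(a_j\lambda)$. Let $W_j$ be the resulting block $W(\tau_j,m_j)$ with all entries divided by $a_j$, and let $P^{(j)},Q^{(j)}$ be the final polynomials of $W_j$. We obtain $y_j\in\mathcal H_{a_j}$ with
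\begin{equation}\label{eq:chain}
P^{(j)}y_j+Q^{(j)}=y_{j-1},\qquad\|y_j\|_{a_j}^2+m_j\le\|y_{j-1}\|_{a_j}^2+C .
\end{equation}
The construction can be continued because the $a_j$ increase. By~\eqref{eq:hardy} and induction, $\|y_j\|_{a_j}^2+m_1+\dots+m_j\le Cj$. Consequently,
\begin{equation}\label{eq:budget}
\sum_{j=1}^rm_j\le Cr,\qquad|y_j(\lambda_i)|\le C\sqrt r\quad(0\le j\le i).
\end{equation}
The required word is the concatenation $W_r,W_{r-1},\dots,W_1$, in this order. The length $N_j$ of $W_j$ is at most $m_j+C$, so $N\le Cr$. The entries are at most $3/a_1\le6/\lambda_1$. We now fix $i$ and follow the values $P_k(\lambda_i)$ and $Q_k(\lambda_i)$ through the word.

First consider a block $W_j$ with $j\ge i$, so that $\lambda_i/a_j\in(0,\mu]$. The block has a bounded number of nonzero entries $b$, and each satisfies $|1-b\lambda_i|\le6$. Any product of its factors $1-b\lambda_i$ is therefore bounded by $C$, and $|Q^{(j)}(\lambda_i)|\le CN_j$. By Lemma~\ref{lem:tails}(i), $|P^{(j)}(\lambda_i)|\le1$. It follows that $|P_k(\lambda_i)|\le1$ and $|Q_k(\lambda_i)|\le C\sum_jN_j\le Cr$ at the endpoints of these blocks. Inside them, the same bounds hold with larger constants.

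The first gain of $W_i$ is $1/\lambda_i$, so $P_k(\lambda_i)=0$ from that step on. Since $P^{(i)}(\lambda_i)=0$ and $y_i$ has no pole at $\lambda_i$, \eqref{eq:chain} shows that $Q_k(\lambda_i)=Q^{(i)}(\lambda_i)=y_{i-1}(\lambda_i)$ at the end of $W_i$.

Now consider a block $W_j$ with $j<i$. By~\eqref{eq:chain} and downward induction on $j$, it takes $Q_k(\lambda_i)$ from $y_j(\lambda_i)$ to $y_{j-1}(\lambda_i)$. In particular, $Q_N(\lambda_i)=y_0(\lambda_i)=0$, and the values at the endpoints of these blocks are bounded by~\eqref{eq:budget}. Since $\lambda_i/a_j>1$, every entry $b$ of $W_j$ after the first is either zero or satisfies $|1-b\lambda_i|\ge\frac12$, and boundedly many are nonzero. Reading~\eqref{eq:PQ} backward from the end of the block therefore bounds each interior value by $C(|y_{j-1}(\lambda_i)|+N_j)\le Cr$.
\end{proof}

\begin{theorem}\label{thm:codim}
Let $(f,V)\in\mathcal S(r,\kappa)$. There is a cyclic rule with nonnegative gains and cycles of length at most $Cr$, whose word $w(x)$ depends only on the $r$ largest eigenvalues of $\nabla^2V(x)$, such that:
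\begin{enumerate}[label=(\roman*)]
\item the rule is admissible, converges with order one, and has $\Gamma\le Cr$;
\item $V(x_k)=O(h^6)$ at the end of every cycle, uniformly in time.
\end{enumerate}
The constant $C$ is absolute. The constant implied in (ii) depends on $(f,V)$.
\end{theorem}

\begin{proof}
Let $\Sigma(x)$ be the set of values of the $r$ largest eigenvalues of $\nabla^2V(x)$, counted with multiplicity. By Weyl's inequality, these eigenvalues differ by $O(\dist(x,\Lambda))$ from the positive eigenvalues of $H(\Pi(x))$. In particular, they are bounded away from zero near $\Lambda$. Let $w(x)$ be the word given by Proposition~\ref{prop:word} for the at most $r$ elements of $\Sigma(x)$. It has type $(C,Cr,0)$ on $\Sigma(x)$, and its length and entries are bounded uniformly in $x$. Both claims follow from Proposition~\ref{prop:reduction}.
\end{proof}

\subsection{A Lower Bound for Arbitrary Gain Selection}\label{subsec:lower}
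Uncoupled harmonic oscillators already realize the worst case up to a constant. Given $\lambda_1,\dots,\lambda_r\in[1/\kappa,1]$ and weights $\gamma_j\ge0$ with $\sum_j\gamma_j=1$, consider on $U=(\mathbb C\setminus\{0\})^r$ the system
\begin{equation}\label{eq:osc}
\dot z_j=\ii\omega_jz_j,\qquad V(z)=\frac12\sum_{j=1}^r\lambda_j(|z_j|-1)^2,\qquad\omega_j=(8\gamma_j/\lambda_j)^{1/4}.
\end{equation}
Here $\Lambda$ is the unit torus, the positive eigenvalues of $H$ are the $\lambda_j$, and $d$ has components $\omega_j^2z_j/2$. Hence $E=1$, and the system belongs to $\mathcal S(r,\kappa)$.

Under~\eqref{eq:scheme}, the radial errors $g_{j,k}=|z_{j,k}|-1$ satisfy exactly
\[
(1+g_{j,k+1})^2=\bigl(1+(1-\beta_k\lambda_j)g_{j,k}\bigr)^2+h^2\omega_j^2(1+g_{j,k})^2 .
\]
Fix $x_I$ and an admissible rule with $\Gamma<\infty$. Then $g_{j,k}=O(h^2)$ uniformly in $k$. The radial and angular parts of a step are orthogonal, so $|\beta_k\lambda_jg_{j,k}|\le|x_{k+1}-x_k|=o(1)$. A coordinate with $\gamma_j=0$ never moves. For $\gamma_j>0$, put $u_{j,k}=2g_{j,k}/(h^2\omega_j^2)$. These numbers are bounded, and taking square roots above gives
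\begin{equation}\label{eq:u}
u_{j,0}=0,\qquad u_{j,k+1}=(1-\beta_k\lambda_j)u_{j,k}+1+o(1),\qquad\frac{V(x_k)}{h^4}=\sum_j\gamma_ju_{j,k}^2,
\end{equation}
uniformly in $k$ as $h\to0$. Below we choose the nodes and weights as in the classical proof that the Chebyshev bound for conjugate gradients is sharp; compare~\cite{Greenbaum}. We write $T_\ell$ for the Chebyshev polynomial of degree $\ell$.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $2\le m\le r$. There is a system in $\mathcal S(r,\kappa)$ for which every admissible gain rule has
\begin{equation}\label{eq:lower}
\Gamma\ge\frac{m}{T_{m-1}\bigl(\frac{\kappa+1}{\kappa-1}\bigr)}.
\end{equation}
Consequently, $\Gamma^*(r,\kappa)\ge\frac18\min\{r,\sqrt\kappa\}$ for all $r\ge1$ and $\kappa\ge1$, and $\sup_\kappa\Gamma^*(r,\kappa)\ge r$.
\end{theorem}

\begin{proof}
Let $\lambda_1<\dots<\lambda_m$ be the points of $[1/\kappa,1]$ at which $T_{m-1}\bigl(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\bigr)$ equals $\pm1$. Let $c_j$ be the value at $0$ of the $j$th Lagrange basis polynomial, so that $Q(0)=\sum_jc_jQ(\lambda_j)$ whenever $\deg Q\le m-1$. The $c_j$ are nonzero and alternate in sign. Applying this formula to the Chebyshev polynomial gives $\sum_j|c_j|=T$, where $T\coloneqq T_{m-1}\bigl(\frac{\kappa+1}{\kappa-1}\bigr)$. In~\eqref{eq:osc}, take $\gamma_j=|c_j|/T$ for $j\le m$, and $\gamma_j=0$, $\lambda_j=1$ for $j>m$.

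Consider an admissible rule with $\Gamma<\infty$. We claim that for each $k=1,\dots,m$ there are a sequence $h\to0$ and a polynomial $Q_k$ with $\deg Q_k\le k-1$ and $Q_k(0)=k$, such that $u_{j,k}\to Q_k(\lambda_j)$ for all $j\le m$. For $k=1$, take $Q_1=1$. Suppose the claim holds for some $k<m$. The polynomial $Q_k$ is nonzero and has degree less than $m$, so $Q_k(\lambda_j)\ne0$ for some $j\le m$. Since $u_{j,k+1}$ is bounded, \eqref{eq:u} forces $\beta_k$ to be bounded along the sequence. Pass to a subsequence on which $\beta_k\to b$, and put $Q_{k+1}=(1-b\lambda)Q_k+1$. This proves the claim. It follows that
\[
\Gamma\ge\Bigl(\sum_j\gamma_jQ_m(\lambda_j)^2\Bigr)^{1/2}\ge\sum_j\gamma_j|Q_m(\lambda_j)|\ge\frac{|Q_m(0)|}{T}=\frac mT .
\]

For the consequences, note that $\Gamma\ge1$ always holds, because $x_1=x_I+hf(x_I)$. This settles both of them if $r=1$, and the first if $\kappa<4$. Otherwise take $m=\min\{r,\lfloor\sqrt\kappa\rfloor\}\ge\frac12\min\{r,\sqrt\kappa\}$. Then
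\[
T=\cosh\Bigl((m-1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)\le\cosh\frac{2(m-1)}{\sqrt\kappa-1}\le\cosh2<4,
\]
which gives the first consequence. For the second, take $m=r$ and let $\kappa\to\infty$.
\end{proof}

\section{Demonstration in Codimension Two}\label{sec:demo}
We have made no attempt to optimize the constant in Theorem~\ref{thm:codim}. For $r=2$, the sharp constant can be found by hand. This case includes a planar central-force problem on a compact regular level set of energy and angular momentum.

Let $\lambda_1\le\lambda_2$ be the two largest eigenvalues of $\nabla^2V(x)$, and let $\rho$ be the unique solution in $(0,\lambda_1)$ of $3(1-\rho/\lambda_1)(1-\rho/\lambda_2)=1$. Define
\begin{equation}\label{eq:three}
w(x)=\Bigl(\frac1{\lambda_2},\ \frac{3\rho}{\lambda_1\lambda_2},\ \frac1\rho\Bigr).
\end{equation}
When $\lambda_1\ll\lambda_2$, these gains are close to $1/\lambda_2$, $2/\lambda_2$ and $3/(2\lambda_1)$. The first leaves one truncation error in the stiff direction. The second reverses that error, so that it almost cancels the next one. The stiff direction is then nearly empty, and the third gain can act on the soft direction.

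\begin{proposition}\label{prop:two}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\kappa$ and every $(f,V)\in\mathcal S(2,\kappa)$, the cyclic rule~\eqref{eq:three} is admissible and has $\Gamma\le2$, and $V(x_{3k})=O(h^6)$ uniformly in $k$. Hence $\sup_\kappa\Gamma^*(2,\kappa)=2$.
\item For every $\kappa\ge2$ there is a system in $\mathcal S(2,\kappa)$ on which every admissible rule with $0\le\beta_k\le2/\max_\Lambda\|H\|$ has $\Gamma\ge\kappa/3$. On this system, the fixed and adaptive gains of~\cite{BC} all lie in that range.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $b=3\rho/(\lambda_1\lambda_2)$. Then $Q_1=1$, $Q_2=2-b\lambda$ and
\[
Q_3=1+(1-\lambda/\rho)(2-b\lambda)=3(1-\lambda/\lambda_1)(1-\lambda/\lambda_2),
\]
since the two quadratics have the same leading coefficient and agree at $0$ and $\rho$. Thus $Q_3(\lambda_i)=0$. The numbers $v_i\coloneqq Q_2(\lambda_i)=\rho/(\lambda_i-\rho)$ satisfy $0<v_2\le v_1$ and $(1+v_1)(1+v_2)=3$, so $\sqrt3-1\le v_1<2$. Moreover, $P_k(\lambda_2)=0$ for $k\ge1$, while
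\[
|P_1(\lambda_1)|\le1,\qquad|P_2(\lambda_1)|\le|v_1-1|\le1,\qquad|P_3(\lambda_1)|\le\frac{|v_1-1|}{v_1}\le\frac12 .
\]
The word therefore has type $(1,2,0)$ on $\{\lambda_1,\lambda_2\}$. Its entries are bounded near $\Lambda$, because $(1-1/\sqrt3)\lambda_1\le\rho<\lambda_1$. Proposition~\ref{prop:reduction} gives the upper bounds, and Theorem~\ref{thm:lower} shows that the constant $2$ is sharp.

(ii) In~\eqref{eq:osc}, take $\lambda_1=1/\kappa$, $\lambda_2=1$ and $\gamma_1=\gamma_2=\frac12$. Suppose that $0\le\beta_k\le2$ and $\Gamma<\infty$. For small $h$, \eqref{eq:u} gives $u_{1,k}\ge0$ and $u_{1,k+1}\ge(1-2/\kappa)u_{1,k}+1-o(1)$. Hence $\sup_ku_{1,k}\ge(1-o(1))\kappa/2$, and $\Gamma\ge\kappa/(2\sqrt2)\ge\kappa/3$. Finally, $\|\nabla^2V\|\ge1$ throughout $U$. So the fixed gains of~\cite{BC} are below $2$, and the adaptive gains, which are at most the reciprocal of a Hessian norm, are at most $1$.
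\end{proof}

\begin{remark}\label{rem:roundoff}
The proof of Proposition~\ref{prop:reduction} is unchanged if an arbitrary error of size $O(h^3)$ is added at each step. Arbitrary errors as large as the truncation error are a different matter. Consider the recursion $u_{j,k+1}=(1-\beta_k\lambda_j)u_{j,k}+1+e_{j,k}$ with $\lambda_1=1/\kappa$ and $\lambda_2=1$. Let $e_{1,k}=0$, and choose $e_{2,k}=\pm1$ so that $|u_{2,k+1}|\ge1$. If $|u_{j,k}|\le M$ for all $j$ and $k$, then $|\beta_k|\le M+3\le4M$ for $k\ge1$. Hence $u_{1,k+1}\ge u_{1,k}+1-4M^2/\kappa$, which forces $M\ge\sqrt\kappa/2$. The slow variation of the truncation error is therefore essential to a bound that is independent of $\kappa$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants, the worst-case accuracy that gain selection can give the Euler feedback integrator, for a nondegenerate compact target set, exact arithmetic and small step sizes. Gains within the classical stability range can lose a factor of order $\kappa$ relative to one Euler step. The best admissible rules lose a factor of order $\min\{r,\sqrt\kappa\}$. This order is reached by cyclic rules that use only spectral information about $\nabla^2V$, and knowledge of the vector field or of the future trajectory does not improve it.

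Two questions remain open. The quantity $\sup_\kappa\Gamma^*(r,\kappa)$ lies between $r$ and $Cr$ and equals $2$ for $r=2$, but we do not know its value for $r\ge3$. Also, our long cycles rely on cancellation and may amplify round-off strongly. It would be useful to know the best error factor when a bound on this amplification is imposed as well.

\end{document}
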